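\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{Reordering the Cross-Section Brings Back Rotational Indeterminacy in the Approximate Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The population normalised principal components of an approximate factor model are known to converge as the cross-section grows. We ask how much of the limit is due to the order in which the series are listed. We find all limits that arise from orderings satisfying the standard assumptions, and we compute exactly how low the correlation between two versions of the $j$-th factor can be. The answer is given by the residuals from regressing one common component on $j-1$ others, through a Perron--Frobenius theorem for the $j$-th eigenvector. This worst-case correlation never exceeds the relative gap between the $j$-th eigenvalue and any other, and the bound is sharp. For some well separated eigenvalues it is zero whatever the loadings are. We also show that every model with bounded loadings has an ordering along which the principal components converge, and that no consistent identification rule which disregards finitely many series can be invariant to the ordering.
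\end{abstract}

\section{Introduction}
Consider a centred stationary panel with the approximate factor structure of \citet{CR83},
\begin{align}
 y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},\qquad i\in\mathbb N,\ t\in\mathbb Z, \label{eq:model}
\end{align}
with $r\ge2$ factors and deterministic loadings. The panel determines the space spanned by $F_t$, but not a basis of it. Accordingly, the classical theory \citep{SW02,Bai03} compares the estimated factors with $\hat H_nF_t$ for a data dependent matrix $\hat H_n$. \citet{BN13} and \citet{JUY23} instead normalise the true factors at each sample size, so that the target moves with $n$ and $T$.

\citet{G24} obtained a target that does not move. If $n^{-1}\sum_{i\le n}\Lambda_i'\Lambda_i$ converges at rate $n^{-1/2}$ to a positive definite $\Gamma_\Lambda$ with distinct eigenvalues $d_1>\dots>d_r$, then the population normalised principal components $F_t^n$ satisfy, up to signs,
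\begin{align}
 \norm{F_t^n-F_t^\infty}_{L^2}=\mathcal O(n^{-1/2}). \label{eq:gersing}
\end{align}
In the revised version of that paper, \citet{BG26} adopt $F_t^\infty$ as the canonical factors and develop inference for them.

The limit in \eqref{eq:gersing} is taken along one enumeration of the series. Permuting a fixed data set has no effect on its principal components, but the enumeration decides which series are among the first $n$. The factor space and the common components are the same for all enumerations, and \citet[Section 7]{BH24} argue that the conclusions of a factor analysis should not depend on the ordering either. They illustrate its effect on the growth of the eigenvalues. \citet[footnote 2]{BG26} state that $\Gamma_\Lambda$ is the same for every reordering. This is not so. If the loadings alternate between $(1,\frac12)$ and $(1,-\frac12)$, and $\pi$ lists two series of the first kind for each one of the second, then the two limits are
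\[
 \Gamma_\Lambda=\begin{pmatrix}1&0\\0&1/4\end{pmatrix}
 \qquad\text{and}\qquad
 \Gamma^\pi=\begin{pmatrix}1&1/6\\1/6&1/4\end{pmatrix}.
\]
Both orderings satisfy all the assumptions, and they lead to different factors. So how far can the factors be turned in this way?

This paper answers the question for every panel and every factor. Let $F_t^\pi$ be the limit along an ordering $\pi$ that satisfies the assumptions behind \eqref{eq:gersing}, and set
\begin{align}
 c_j\equiv\inf_{\pi,\tau}\big|\operatorname{corr}(F_{tj}^\pi,F_{tj}^\tau)\big|. \label{eq:cj}
\end{align}
Theorem \ref{thm:limits} describes the possible limits. Our main result, Theorem \ref{thm:exact}, is an exact formula for $c_j$ that involves no eigenvalue problem. Take the residuals from regressing one limiting common component on $j-1$ others. If their signs can be chosen to make all their correlations positive, then $c_j$ is the infimum of these correlations. Otherwise $c_j=0$. From this we deduce in Theorem \ref{thm:gap} the sharp bound
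\begin{align}
 c_j\le\min_{l\ne j}\frac{|d_j-d_l|}{d_j+d_l}, \label{eq:gap}
\end{align}
and a refinement that uses all eigenvalues. For example, in \emph{every} panel with eigenvalues proportional to $(6,5,4,3)$ we have $c_1\le1/11$, $c_2=c_3=0$ and $c_4\le1/7$. Separation of the eigenvalues is thus enough for convergence, but two orderings can agree closely on a factor in all cases only if its eigenvalue is of a different order of magnitude from its neighbours. Section \ref{sec:other} shows that convergence itself can always be obtained by reordering, and that other identification rules face the same difficulty.

Reordering acts like reweighting the series, and the dependence of principal components on weights is familiar (\citealp[Section 2.3]{J02}; see \citealp{L26} for a recent study of the response to rescaling). For $j=1$ our formula and bound come down to the Perron--Frobenius theorem and the inequality of \citet{H63}, and for $j=r$ to the same results for the inverse matrix. We know of no earlier counterpart for the components in between. The closest analogue is the fact that all weighted least squares estimates lie in the convex hull of the exact fits to subsets of the data \citep{BT90}. To reach general $j$ we combine volume sampling \citep{DRVW06} with a stochastic domination theorem of \citet{BBL09}.

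\section{General Setup}
Write $\lambda_i\equiv\Lambda_i'$. For a symmetric matrix $M$, let $\mu_j(M)$ be the $j$-th largest eigenvalue and $u_j(M)$ a corresponding unit column eigenvector. Statements about eigenvectors and factors are understood up to sign. An \emph{ordering} is a bijection $\pi$ of $\mathbb N$. Let $y_t^{n,\pi}=(y_{\pi(1)t},\dots,y_{\pi(n)t})'$ have variance matrix $\Gamma_y^{n,\pi}$, and put
\[
 F_{tj}^{n,\pi}\equiv\mu_j(\Gamma_y^{n,\pi})^{-1/2}\,u_j(\Gamma_y^{n,\pi})'y_t^{n,\pi},
 \qquad
 G_n^\pi\equiv\sum_{i\le n}\lambda_{\pi(i)}\lambda_{\pi(i)}'.
\]

\begin{assumption}[Factor Structure]\label{A1}
In \eqref{eq:model}, $\E F_tF_t'=I_r$ and $\E F_te_{it}=0$. Moreover,
\begin{itemize}
\item[(i)] $\mu_r\big(\sum_{i\le n}\lambda_i\lambda_i'\big)\to\infty$;
\item[(ii)] the variance matrices of $(e_{1t},\dots,e_{nt})'$ have norm at most $B_e<\infty$;
\item[(iii)] $\norm{\lambda_i}\le B_\Lambda<\infty$ for all $i$.
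\end{itemize}
\end{assumption}
Reordering has no effect on A\ref{A1}. Call $\pi$ \emph{regular} if $\norm{G_n^\pi/n-\Gamma^\pi}=\mathcal O(n^{-1/2})$ for a positive definite $\Gamma^\pi$ with distinct eigenvalues.

\begin{assumption}[Regularity]\label{A2}
The given ordering is regular. Its limit is $\Gamma_\Lambda$, with eigenvalues $d=(d_1,\dots,d_r)$ in decreasing order.
\end{assumption}
These are the assumptions of \citet{G24}. Along a regular ordering the normalised principal components converge to
\[
 F_{tj}^\pi=u_j(\Gamma^\pi)'F_t ,
\]
as also follows from Lemma \ref{lem:wedin} below. The infimum in \eqref{eq:cj} is over regular orderings only. With $\mathcal U_j\equiv\{\pm u_j(\Gamma^\pi):\pi\text{ regular}\}$, it equals $\inf\{|u'\tilde u|:u,\tilde u\in\mathcal U_j\}$.

Let $K$ be the compact set of limits of subsequences of $(\lambda_i)$. It does not depend on the ordering. We shall express everything through $K$ and the following objects.
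\begin{itemize}
\item $\mathcal M$ is the convex hull of $\{vv':v\in K\}$, which is compact.
\item $\mathcal C$ is the convex set of positive definite finite sums $\sum_aw_av_av_a'$ with $v_a\in K$ and $w_a>0$. Its elements with distinct eigenvalues form $\mathcal C_s$.
\item For linearly independent $v_1,\dots,v_j$, project $v_j$ on $\spn(v_1,\dots,v_{j-1})^\perp$ and normalise to length one. We call the result, with either sign, a \emph{$j$-th residual}. The set of all $j$-th residuals formed from vectors of $K$ is $\mathcal R_j$.
\end{itemize}
If $\rho$ is such a residual, then $\rho'F_t$ is the standardised residual from regressing $v_j'F_t$ on $v_1'F_t,\dots,v_{j-1}'F_t$, and inner products in $\mathcal R_j$ are correlations.

\section{The Rearrangement Result}
We need two elementary perturbation lemmas.

\begin{lemma}\label{lem:wedin}
Assume A\ref{A1}. Let $\sum_i\lVert\lambda_i-\tilde\lambda_i\rVert^2<\infty$ and $\tilde G_n=\sum_{i\le n}\tilde\lambda_{\pi(i)}\tilde\lambda_{\pi(i)}'$. If $\mu_r(\tilde G_n)\to\infty$ and $\limsup_n\mu_{k+1}(\tilde G_n)/\mu_k(\tilde G_n)<1$ for all $k<r$, then for $j\le r$
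\[
 \big\lVert F_{tj}^{n,\pi}-u_j(\tilde G_n)'F_t\big\rVert_{L^2}=\mathcal O\big(\mu_r(\tilde G_n)^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
The two random variables are the $j$-th left singular vectors of the maps $a\mapsto a'y_t^{n,\pi}$ and $a\mapsto\sum_{i\le n}a_i\tilde\lambda_{\pi(i)}'F_t$ from $\R^n$ to $L^2$. The difference of these maps has norm at most $B_e^{1/2}+(\sum_i\lVert\lambda_i-\tilde\lambda_i\rVert^2)^{1/2}$. The non-zero singular values of the second map are the $\mu_k(\tilde G_n)^{1/2}$. They are separated from each other and from zero by a constant multiple of $\mu_r(\tilde G_n)^{1/2}$, so the $\sin\theta$ theorem of \citet{W72} gives the claim.
\end{proof}

\begin{lemma}\label{lem:hier}
\begin{itemize}
\item[(i)] Let $A,B$ run through positive semi-definite $r\times r$ matrices with $A$ of rank $k<r$ and $\norm B/\mu_k(A)\to0$. Then $\mu_{k+1}(A+B)/\mu_k(A+B)\to0$, and the projection on the first $k$ eigenvectors of $A+B$ differs by $o(1)$ from the projection on the range of $A$.
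\item[(ii)] Let $M_\varepsilon=\sum_{a=1}^N\varepsilon^av_av_a'$ with $v_1,\dots,v_r$ linearly independent. As $\varepsilon\downarrow0$, we have $\mu_{k+1}(M_\varepsilon)/\mu_k(M_\varepsilon)\to0$ for $k<r$, and $u_j(M_\varepsilon)$ tends to the $j$-th residual of $v_1,\dots,v_j$.
\item[(iii)] $\mathcal C_s$ is dense in $\mathcal C$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from Weyl's inequalities and the $\sin\theta$ theorem. For (ii), apply (i) to $A=\sum_{a\le k}\varepsilon^av_av_a'$, where $\mu_k(A)$ is at least a constant multiple of $\varepsilon^k$ and $\norm B=\mathcal O(\varepsilon^{k+1})$, and subtract consecutive projections. For (iii), fix $v_1,\dots,v_N$ spanning $\R^r$. The discriminant of the characteristic polynomial of $\sum_aw_av_av_a'$ is a polynomial in $w$, and by (ii) it is not identically zero.
\end{proof}

\begin{theorem}[The Possible Limits]\label{thm:limits}
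Under A\ref{A1}, the matrices $\Gamma^\pi$ of regular orderings are exactly the elements of $\mathcal M\cap\mathcal C_s$. The limits $F_t^\pi$ therefore correspond to the ordered eigenbases of the matrices in $\mathcal C_s$. If A\ref{A2} holds as well, then
\begin{itemize}
\item[(i)] $\mathcal R_j$ is contained in the closure of $\mathcal U_j$;
\item[(ii)] all limits agree up to signs and permutation if and only if $K$ lies in the union of $r$ orthogonal lines;
\item[(iii)] if no symmetric $B\ne0$ satisfies $v'Bv=0$ on $K$, the limits include a non-empty open set of orthonormal bases of the factor space;
\item[(iv)] every ordered orthonormal basis is a limit if and only if no symmetric $B\ne0$ with $\tr B=0$ satisfies $v'Bv\le0$ on $K$.
\end{itemize}
\end{theorem}
\begin{proof}
For every ordering $\dist(\lambda_{\pi(i)},K)\to0$, so any limit of $G_n^\pi/n$ lies in $\mathcal M$. The converse is a standard rearrangement construction. Let $M=\sum_{a=1}^Nw_av_av_a'$ with $v_a\in K$, $w_a>0$ and $\sum_aw_a=1$. Choose disjoint infinite sets $I_1,\dots,I_N\subset\mathbb N$, whose union has infinite complement $I_0$, such that $\sum_{i\in I_a}\norm{\lambda_i-v_a}<\infty$. Give the $m$-th element of $I_a$ the score $m/w_a$ and list $I_1\cup\dots\cup I_N$ by increasing score. Of the first $n$ entries, $nw_a+\mathcal O(1)$ belong to $I_a$. Now insert the elements of $I_0$ at positions $2,4,8,\dots$. The resulting ordering has $G_n^\pi=nM+\mathcal O(\log n)$. This proves the first statement. The second follows since every element of $\mathcal C$ has a positive multiple in $\mathcal M$.

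(i) By A\ref{A2}, $K$ spans $\R^r$. Extend $v_1,\dots,v_j$ to a basis from $K$ and use Lemma \ref{lem:hier}(ii).

(ii) If $K$ lies on $r$ orthogonal lines, these lines diagonalise all of $\mathcal C$. Conversely, if $\mathcal U_1$ lies on $r$ orthogonal lines, then so do $\mathcal R_1$ and $K$, by (i).

(iii) The matrices $vv'$, $v\in K$, span the symmetric matrices, so $\mathcal C_s$ has an interior point $M$. Then $QMQ'\in\mathcal C_s$ for all orthogonal $Q$ near $I_r$.

(iv) If there is no such $B$, then by separation $0$ is an interior point of the convex set $\{M-r^{-1}\tr(M)I_r:M\in\mathcal M\}$ in the space of traceless symmetric matrices. Given an ordered basis, let $A$ be traceless with distinct eigenvalues and this eigenbasis. For small $\varepsilon,\delta>0$ there is $M\in\mathcal M$ such that $\delta\Gamma_\Lambda+(1-\delta)M$ has traceless part $\varepsilon A$. This matrix is in $\mathcal C_s$ and has the given eigenbasis. Conversely, suppose that such a $B$ exists, with eigenvalues $\beta_1\ge\dots\ge\beta_r$. Then $\tr(BM)\le0$ on $\mathcal C$. But if $M\in\mathcal C_s$ had the same ordered eigenbasis as $B$, we would get
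\[
 \tr(BM)=\sum_{k<r}(\beta_1+\dots+\beta_k)\big(\mu_k(M)-\mu_{k+1}(M)\big)>0.\qedhere
\]
\end{proof}

The condition in (iv) holds, for instance, if $K$ contains a non-zero vector in every direction. In that case the principal components rule out no basis at all. Note also that $\mathcal M$ is the set of second moment matrices of probability laws on $K$. If the series are drawn at random, the choice of the sampling law thus plays the part of the ordering.

\section{The Size of the Indeterminacy}
The first eigenvector of a matrix with positive entries can be located by the Perron--Frobenius theorem. To use this for the $j$-th eigenvector of $M\in\mathcal C$, we build from the $j$-th residuals a second matrix that has the same eigenvectors as $M$, but with different eigenvalues.

Let $\sigma_k$ be the $k$-th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_{-1}=0$. For $m\in(0,\infty)^r$, let $m_{-l}$ be $m$ without its $l$-th entry, and set
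\[
 q_{kl}(m)\equiv\frac{m_l\,\sigma_{k-1}(m_{-l})}{\sigma_k(m)},\qquad
 \Delta_j\equiv\sigma_{j-1}^2-\sigma_{j-2}\sigma_j .
\]
Using $\sigma_k(m)=\sigma_k(m_{-l})+m_l\sigma_{k-1}(m_{-l})$, we find for $1\le j,l\le r$
\begin{align}
 W_{jl}(m)\equiv q_{jl}(m)-q_{j-1,l}(m)=\frac{m_l\,\Delta_j(m_{-l})}{\sigma_j(m)\,\sigma_{j-1}(m)} . \label{eq:W}
\end{align}
The polynomial $\Delta_j$ has degree at most two in each variable. A monomial with $j-1-h$ squared variables and $2h$ simple ones has coefficient $\binom{2h}{h}-\binom{2h}{h-1}>0$. In particular $W_{jl}(m)>0$.

\begin{lemma}\label{lem:key}
Let $x_1,\dots,x_N$ span $\R^r$. Let $M=\sum_ax_ax_a'$ have eigenvalues $m_1\ge\dots\ge m_r$ and orthonormal eigenvectors $u_1,\dots,u_r$. For each $j\le r$ there is a random $j$-th residual $\rho$ of the vectors $x_a$ such that
\begin{align}
 \E\rho\rho'=\sum_{l=1}^rW_{jl}(m)\,u_lu_l' . \label{eq:key}
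\end{align}
\end{lemma}
\begin{proof}
Let $X=(x_1,\dots,x_N)$. For $S\subset\{1,\dots,N\}$ let $X_S$ consist of the columns in $S$, and let $P_S$ be the projection on their span. Volume sampling of size $k$ is the law
\[
 \PP_k(S)=\det(X_S'X_S)/\sigma_k(m),\qquad |S|=k,
\]
with $\PP_0$ the point mass at the empty set. It is carried by the linearly independent sets.

\emph{Step 1: two expectations.} Formulas of this kind are well known; see \citet{RK20}. For symmetric $B$, the matrices $X'(I_r+sB)X$ and $(I_r+sB)M$ have the same sum of principal minors of order $k$. Differentiating at $s=0$, in the eigenbasis of $M$ for the second sum, gives
\[
 \sum_{|S|=k}\det(X_S'X_S)\tr(BP_S)=\sum_l(u_l'Bu_l)\,m_l\,\sigma_{k-1}(m_{-l}).
\]
Since $B$ is arbitrary,
\begin{align}
 \E_kP_S=\sum_lq_{kl}(m)\,u_lu_l' . \label{eq:proj}
\end{align}
In the same way, replacing $x_ax_a'$ by $(1+s)x_ax_a'$ and differentiating gives
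\[
 \PP_k(a\in S)=\sum_lq_{kl}(m)(u_l'x_a)^2/m_l .
\]
By \eqref{eq:W} this is non-decreasing in $k$.

\emph{Step 2: domination.} We claim that $\PP_k(\mathcal A)\ge\PP_{k-1}(\mathcal A)$ for every finite family of vectors of rank at least $k\geq 1$ and every collection $\mathcal A$ of index sets that is closed under taking supersets. This is a special case of \citet[Section 4.3]{BBL09}. For completeness we give the induction on $N$, which follows \citet{FM92}. Step 1 applies to any family if we work within its span.

The case $k=1$ is trivial. If $\PP_k$ is a point mass at $S_0$, every independent set of size $k-1$ extends to $S_0$, and the claim holds. Otherwise, as $|S|$ is constant, the covariances of $\mathbf 1_{\mathcal A}$ with the indicators $\mathbf 1\{a\in S\}$ sum to zero under $\PP_k$. Hence there is an index $a$ with $p\equiv\PP_k(a\in S)\in(0,1)$ and
\[
 \alpha\equiv\PP_k(\mathcal A\mid a\in S)\ \ge\ \beta\equiv\PP_k(\mathcal A\mid a\notin S).
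\]
Define $\tilde p,\tilde\alpha,\tilde\beta$ in the same way from $\PP_{k-1}$. We have $\tilde p>0$ because $k\ge2$, and $\tilde p\le p$ by Step 1. Given $a\notin S$, the set $S$ is a volume sample from the other vectors. Given $a\in S$, the set $S\setminus\{a\}$ is a volume sample from their projections on $x_a^\perp$. By induction $\alpha\ge\tilde\alpha$ and $\beta\ge\tilde\beta$, so
\[
 \PP_k(\mathcal A)=p\alpha+(1-p)\beta\ge\tilde p\alpha+(1-\tilde p)\beta\ge\tilde p\tilde\alpha+(1-\tilde p)\tilde\beta=\PP_{k-1}(\mathcal A).
\]

\emph{Step 3: coupling.} By the theorem of \citet{S65}, Step 2 implies that there are random sets $S_-\subset S$ with laws $\PP_{j-1}$ and $\PP_j$. Then $P_S-P_{S_-}=\rho\rho'$ for a $j$-th residual $\rho$. Take expectations and use \eqref{eq:proj}.
\end{proof}

The next lemma is the symmetric case of the Perron--Frobenius theorem and of the inequality of \citet{H63}, in the form that we need.

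\begin{lemma}\label{lem:hopf}
Let $\mathcal X$ be a set of unit vectors with $x'\tilde x\ge c>0$ for all $x,\tilde x\in\mathcal X$, and let $\mathcal K$ be the closed convex cone that it generates. Let $R=\E\rho\rho'$, where $\rho$ takes finitely many values in $\mathcal X$. Then
\begin{itemize}
\item[(i)] $g'\tilde g\ge c\norm g\norm{\tilde g}$ for all $g,\tilde g\in\mathcal K$;
\item[(ii)] $\mu_2(R)/\mu_1(R)\le(1-c)/(1+c)$;
\item[(iii)] one of $\pm u_1(R)$ lies in $\mathcal K$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For non-negative combinations $g=\sum a_ix_i$ and $\tilde g=\sum\tilde a_i\tilde x_i$ we have $g'\tilde g\ge c\sum a_i\sum\tilde a_i\ge c\norm g\norm{\tilde g}$.

(ii) Assume $\mu_2(R)>0$. For a unit vector $z\in\spn(u_1(R),u_2(R))$, put $g_\pm=\E[(\rho'z)^\pm\rho]\in\mathcal K$. Replacing $z$ by $-z$ exchanges $g_+$ and $g_-$, so by continuity we can choose $z$ with $\norm{g_+}=\norm{g_-}$. Then (i) gives $\norm{g_+-g_-}^2\le\frac{1-c}{1+c}\norm{g_++g_-}^2$. On the other hand $\norm{g_+-g_-}^2=\norm{Rz}^2\ge\mu_2(R)\,z'Rz$, and by the Cauchy--Schwarz inequality
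\[
 \norm{g_++g_-}^2=\sup_{\norm b=1}\big(\E|\rho'z|\,\rho'b\big)^2\le\mu_1(R)\,z'Rz .
\]

(iii) $R$ maps $\mathcal K$ into itself, and some value $x$ of $\rho$ has $u_1(R)'x\ne0$. By (ii), $R^hx/\mu_1(R)^h\to(u_1(R)'x)\,u_1(R)$ as $h\to\infty$.
\end{proof}

Call $\mathcal R_j$ \emph{balanced} if $(\rho_1'\rho_2)(\rho_2'\rho_3)(\rho_3'\rho_1)>0$ for all $\rho_1,\rho_2,\rho_3\in\mathcal R_j$. In that case fix $\rho_0\in\mathcal R_j$ and put $\mathcal R_j^+\equiv\{\rho\in\mathcal R_j:\rho'\rho_0>0\}$. This set contains one of $\pm\rho$ for each residual, and all inner products within it are positive. Conversely, the existence of such a choice of signs implies balance.

\begin{theorem}[Exact Indeterminacy of Each Factor]\label{thm:exact}
Under A\ref{A1} and A\ref{A2}, for every $j\le r$,
\begin{align}
 c_j=\begin{cases}\inf\{|\rho'\tilde\rho|:\rho,\tilde\rho\in\mathcal R_j\}&\text{if $\mathcal R_j$ is balanced,}\\ 0&\text{otherwise.}\end{cases} \label{eq:exact}
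\end{align}
If $c_j>0$, the signs of the vectors $u_j(\Gamma^\pi)$ can be chosen so that these vectors generate the same closed convex cone as $\mathcal R_j^+$.
\end{theorem}
\begin{proof}
Write $\kappa$ for the right-hand side of \eqref{eq:exact}.

\emph{Step 1: $c_j\ge\kappa$.} We may assume $\kappa>0$. Let $\mathcal K$ be the closed convex cone generated by $\mathcal R_j^+$. Fix $v_1,\dots,v_N\in K$, the first $r$ of them linearly independent. For $w\in(0,\infty)^N$ let $m(w)$ be the ordered eigenvalues of $M(w)=\sum_aw_av_av_a'$. Apply Lemma \ref{lem:key} to $x_a=w_a^{1/2}v_a$. Residuals are not affected by the weights, and $\rho\rho'$ is not affected by the sign, so we may take $\rho\in\mathcal R_j^+$. By Lemma \ref{lem:hopf}(ii), the largest eigenvalue of the matrix \eqref{eq:key} is simple. Thus $l\mapsto W_{jl}(m(w))$ has a unique maximiser for every $w$.

Since $m(w)$ is continuous and $(0,\infty)^N$ is connected, this maximiser does not depend on $w$. To identify it, take $w_a=\varepsilon^a$ with $\varepsilon\downarrow0$. By Lemma \ref{lem:hier}(ii), $\sigma_k(m)\sim m_1\cdots m_k$. Hence $q_{kl}\to\mathbf 1\{l\le k\}$ and $W_{jl}\to\mathbf 1\{l=j\}$, and the maximiser is $j$. Lemma \ref{lem:hopf}(ii) and (iii) now give, for every $M\in\mathcal C$ with eigenvalues $m$,
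\begin{align}
 u_j(M)\in\mathcal K\cup(-\mathcal K)\qquad\text{and}\qquad
 \frac{W_{jl}(m)}{W_{jj}(m)}\le\frac{1-\kappa}{1+\kappa}\quad(l\ne j). \label{eq:step1}
\end{align}
By Lemma \ref{lem:hopf}(i), $c_j\ge\kappa$.

\emph{Step 2: if $c_j>0$, then $\mu_j$ is a simple eigenvalue throughout $\mathcal C$.} Note first that whenever $M\in\mathcal C$ and $\mu_j(M)$ is simple, $u_j(M)$ lies in the closure of $\mathcal U_j$, by Lemma \ref{lem:hier}(iii) and Theorem \ref{thm:limits}.

Suppose that $\mu_j$ is multiple somewhere on $\mathcal C$. Among such matrices choose $M$ with the smallest multiplicity $h\ge2$. Let $E$ be the eigenspace, occupying positions $p,\dots,p+h-1$. Since the vectors in a representation of $M$ span $\R^r$, one of them, say $v$, has a projection $x\ne0$ on $E$. For small $|s|$ we have $M+svv'\in\mathcal C$. This matrix acts on $E\cap v^\perp$ as $M$ does. On the orthogonal complement of $E\cap v^\perp$, the eigenvalue $\mu_j(M)$ is simple at $s=0$. It therefore moves by $s\norm x^2+\mathcal O(s^2)$, with an eigenvector that tends to $x/\norm x$ as $s\to0$. This eigenvalue takes position $p$ if $s>0$ and position $p+h-1$ if $s<0$.

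So for at least one sign of $s$ the $j$-th eigenspace is $E\cap v^\perp$, and minimality forces $h=2$. Then for one sign $u_j(M+svv')$ spans $E\cap v^\perp$, and for the other it tends to $x/\norm x$. These two directions are orthogonal, so $c_j=0$.

\emph{Step 3: $\kappa\ge c_j$.} We may assume $c_j>0$. By Step 2 and the convexity of $\mathcal C$, the sign of $u_j(M)$ can be chosen continuously on $\mathcal C$. The continuous function $u_j(M)'u_j(\tilde M)$ on the connected set $\mathcal C\times\mathcal C$ has modulus at least $c_j$ and equals one when $M=\tilde M$. It is therefore at least $c_j$ everywhere. By Theorem \ref{thm:limits}(i), each residual is, with one of its signs, a limit of vectors $u_j(M)$. With these signs all inner products of residuals are at least $c_j$. Hence $\mathcal R_j$ is balanced and $\kappa\ge c_j$.

Finally let $c_j>0$ and use \eqref{eq:step1} to choose $u_j(\Gamma^\pi)\in\mathcal K$. Every $\rho\in\mathcal R_j^+$ is a limit of elements of $\mathcal U_j$. These eventually lie in $\mathcal K$, because $\rho'g\le0$ for $g\in-\mathcal K$. So the two closed cones coincide.
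\end{proof}

The last statement tells us which signs are safe to interpret. The population coefficient of $F_{tj}^\pi$ in a regression of a variable $z_t$ on $F_t^\pi$ is $\E[z_tF_t']\,u_j(\Gamma^\pi)$. If $c_j>0$, it is non-negative for all regular orderings if and only if $z_t$ has non-negative covariance with $\rho'F_t$ for all $\rho\in\mathcal R_j^+$. This covers factor-augmented regressions and, with $z_t=y_{it}$, the loadings.

The formula \eqref{eq:exact} requires knowledge of $K$. The following bounds need only the eigenvalues under the given ordering.

\begin{theorem}[Bounds from the Eigenvalues]\label{thm:gap}
Under A\ref{A1} and A\ref{A2}, with $W_{jl}=W_{jl}(d)$, the following hold.
\begin{itemize}
\item[(i)] For all $l\ne j$,
\[
 c_j\le\max\Big\{0,\frac{W_{jj}-W_{jl}}{W_{jj}+W_{jl}}\Big\}\le\frac{|d_j-d_l|}{d_j+d_l}.
\]
\item[(ii)] $\inf_\pi\operatorname{corr}(F_{tj}^\pi,F_{tj}^\infty)^2\le W_{jj}$, where $\pi$ runs over the regular orderings.
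\item[(iii)] The bound \eqref{eq:gap} is sharp. For all $1\le j<r$, $\gamma\in(0,1)$ and $\eta>0$ there is a panel satisfying A\ref{A1} and A\ref{A2} with
\[
 \gamma-\eta\le\min(c_j,c_{j+1})\qquad\text{and}\qquad\frac{d_j-d_{j+1}}{d_j+d_{j+1}}\le\gamma+\eta .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $c_j>0$, the first inequality is \eqref{eq:step1} with $M=\Gamma_\Lambda$ and $\kappa=c_j$. For the second, let $f(x)$ be $\Delta_j$ evaluated at $x$ and the $r-2$ eigenvalues other than $d_j,d_l$. By \eqref{eq:W},
\[
 \frac{W_{jl}}{W_{jj}}=\frac{d_l\,f(d_j)}{d_j\,f(d_l)} .
\]
The polynomial $f$ has degree at most two and non-negative coefficients. So $f(x)$ is non-decreasing and $f(x)/x^2$ is non-increasing for $x>0$. If $d_l<d_j$, the first property shows that the ratio is at least $d_l/d_j$. If $d_l>d_j$, the second shows that it is at least $d_j/d_l$.

(ii) Lemma \ref{lem:key} for $M=\Gamma_\Lambda$ gives $\E(u_j(\Gamma_\Lambda)'\rho)^2=W_{jj}$. Hence some $\rho\in\mathcal R_j$ has $(u_j(\Gamma_\Lambda)'\rho)^2\le W_{jj}$, and Theorem \ref{thm:limits}(i) applies.

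(iii) Write $\gamma=(1-s^2)/(1+s^2)$ with $0<s<1$. Let $z_1=-s$ and $z_2=s$, and let $z_3,\dots,z_r$ be distinct points of $(-\delta,\delta)$, where $\delta<s$ and $s+r\delta<1$. Let $K$ consist of the $r$ linearly independent vectors
\[
 v_a=\diag(\varepsilon^{h_1},\dots,\varepsilon^{h_r})\,(1,z_a,\dots,z_a^{r-1})',\qquad h_{j+1}=j,\quad h_l=l\ \text{ for } l\ne j+1 .
\]
Let $b_1,\dots,b_r$ be the coordinate vectors, and let $\varepsilon\downarrow0$. We find the limit of $\spn(v_a:a\in S)$ from the maximal minors of $(v_a:a\in S)$ that have the lowest order in $\varepsilon$. If $|S|=k\in\{j-1,j+1\}$, the Vandermonde minor on rows $1,\dots,k$ dominates, and the limit is $\spn(b_1,\dots,b_k)$. If $|S|=j$, the minor on rows $1,\dots,j-1,j+1$ is $z_S\equiv\sum_{a\in S}z_a$ times the minor on rows $1,\dots,j$, and all others are of smaller order. The limit is then $\spn(b_1,\dots,b_{j-1},b_j+z_Sb_{j+1})$.

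Thus the $j$-th residuals tend to the directions $b_j+z_Sb_{j+1}$, and the $(j+1)$-th residuals to the directions $b_{j+1}-z_Sb_j$. As $|z_S|\le s+r\delta$, the angles within each family are at most $2\arctan(s+r\delta)$, which is less than a right angle. Since $\cos(2\arctan s)=\gamma$, the right-hand side of \eqref{eq:exact} is at least $\gamma-\eta$ for both $j$ and $j+1$, if first $\delta$ and then $\varepsilon$ are small enough.

It remains to choose the ordering. Let $S_0=\{3,\dots,j+1\}$, which has $j-1$ elements. For $a=1,2$ write the projection of $v_a$ on $\spn(v_i:i\in S_0)^\perp$ as $\ell_a\rho_a$ with $\norm{\rho_a}=1$. The limiting slopes of $\rho_1,\rho_2$ are $z_{S_0}\mp s$, so we may also assume $|\rho_1'\rho_2|<\gamma+\eta$. Consider
\[
 M_L=L\sum_{a\in S_0}v_av_a'+\sum_{a=1,2}\ell_a^{-2}v_av_a'+L^{-1}\sum_{a>j+1}v_av_a'\in\mathcal C .
\]
As $L\to\infty$, its first $j-1$ eigenvalues diverge. By taking the Schur complement, the others tend to the eigenvalues of $\rho_1\rho_1'+\rho_2\rho_2'$ on $\spn(v_i:i\in S_0)^\perp$. So $\mu_j(M_L)$ and $\mu_{j+1}(M_L)$ tend to $1\pm|\rho_1'\rho_2|$. By Lemma \ref{lem:hier}(iii), some $M\in\mathcal C_s$ therefore has a relative gap below $\gamma+\eta$ at this position. Take a panel with orthonormal idiosyncratic components whose loadings take each value in $K$ infinitely often and no other value. By Theorem \ref{thm:limits} we can list it so that $\Gamma_\Lambda$ is a multiple of $M$, and Theorem \ref{thm:exact} completes the proof.
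\end{proof}

The first bound in (i) can vanish even though the eigenvalues are distinct. For instance, $W_{22}-W_{21}$ has the sign of $d_1d_2-\sum_{3\le k\le l\le r}d_kd_l$, so that
\[
 d_1d_2\le\sum_{3\le k\le l\le r}d_kd_l\quad\Longrightarrow\quad c_2=0 .
\]
For $d=(6,5,4,3)$ we have $30<37$, and also $W_{33}/W_{34}=10836/11028<1$. This gives $c_2=c_3=0$, as stated in the introduction. Moreover $W_{22}=575/2142$. By (ii), some regular ordering produces a second factor that explains less than $27\%$ of the variance of the original second factor.

The same results describe how the ordinary principal components of $N$ variables depend on their units. Write the variables as $v_a'F$ with $F$ orthonormal. After rescaling, the $j$-th normalised principal component is $u_j(\sum_aw_av_av_a')'F$. So \eqref{eq:gap} and \eqref{eq:exact} hold with $K=\{v_1,\dots,v_N\}$, the infimum being over rescalings that give distinct non-zero eigenvalues.

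\section{Weaker Assumptions and Other Identification Rules}\label{sec:other}
The ordering also decides whether there is a limit at all. Without A\ref{A2} the principal components need not converge \citep[Example 1]{BG26}. However, this is never a defect of the collection of series, however weak the factors are.

\begin{theorem}\label{thm:exist}
Under A\ref{A1} alone there is an ordering, not necessarily regular, along which all $r$ normalised principal components converge in mean square to an orthonormal basis of the factor space.
\end{theorem}
\begin{proof}
We construct orthonormal vectors $b_1,\dots,b_r$, with $V_k=\spn(b_1,\dots,b_k)$, and a partition $I_1,\dots,I_r$ of $\mathbb N$ such that
\begin{align}
 \sum_{i\in I_k}(b_k'\lambda_i)^2=\infty\qquad\text{and}\qquad\sum_{i\in I_k}\dist(\lambda_i,V_k)^2<\infty . \label{eq:flag}
\end{align}
Given the first $k-1$ steps, let $z_i$ be the projection of $\lambda_i$ on $V_{k-1}^\perp$, and call $\norm{z_i}^2$ the mass of $i$. The total mass is infinite by A\ref{A1}(i), and the indices already used have finite mass by \eqref{eq:flag}. By compactness of the sphere there is a unit vector $b_k\in V_{k-1}^\perp$ such that, for every $h\ge1$, the unused indices with $z_i/\norm{z_i}$ within $2^{-h}$ of $b_k$ have infinite mass. For $h=1,2,\dots$ choose disjoint finite sets of such indices, each with mass in $[1,1+B_\Lambda^2]$. Their union $I_k$ satisfies \eqref{eq:flag}. At step $r$, add all remaining indices to $I_r$.

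For $i\in I_k$ let $\tilde\lambda_i$ be the projection of $\lambda_i$ on $V_k$, so that $\sum_i\lVert\lambda_i-\tilde\lambda_i\rVert^2<\infty$. Put $J_k=I_1\cup\dots\cup I_k$ and, for finite $A\subset\mathbb N$,
\[
 \nu_k(A)\equiv\mu_k\Big(\sum_{i\in A\cap J_k}\tilde\lambda_i\tilde\lambda_i'\Big).
\]
If $0\ne x\in V_k$ and $l$ is the first index with $b_l'x\ne0$, then $x'\tilde\lambda_i=(b_l'x)(b_l'\lambda_i)$ for $i\in I_l$. Hence $\sum_{i\in J_k}(x'\tilde\lambda_i)^2=\infty$. By Dini's theorem on the unit sphere of $V_k$, we get $\nu_k(A)\to\infty$ as $A$ increases to exhaust $J_k$.

List $I_1$ in any order. Given a list of $J_{k-1}$, insert the elements of $I_k$ at increasing positions, the $h$-th only after an initial segment with $\min_{l<k}\nu_l\ge h^2$. In the final list, every initial segment $A$ satisfies $|A\cap I_k|\le\nu_l(A)^{1/2}$ for all $l<k$. So for each $l<r$ the matrix $\tilde G_n$ of Lemma \ref{lem:wedin} is eventually the sum of a matrix with range $V_l$ and $l$-th eigenvalue $\nu_l$, and a positive semi-definite matrix of norm $\mathcal O(\nu_l^{1/2})$. Lemma \ref{lem:hier}(i) gives $\mu_{l+1}(\tilde G_n)/\mu_l(\tilde G_n)\to0$ and $u_j(\tilde G_n)\to b_j$ for all $j$. As $\mu_r(\tilde G_n)=\nu_r\to\infty$, Lemma \ref{lem:wedin} yields $F_{tj}^{n,\pi}\to b_j'F_t$.
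\end{proof}

One might hope that a different criterion, such as a rotation towards sparsity, would single out a factor independently of the ordering. Let $\mathcal L$ be the class of bounded loading sequences $\lambda=(\lambda_i)$ that satisfy A\ref{A2}, and take the idiosyncratic components to be orthonormal. An \emph{identification rule} assigns to each $\lambda\in\mathcal L$ a line $\Phi(\lambda)\subset\R^r$, that is, one factor up to scale. Consider the following requirements.
\begin{itemize}
\item[(a)] The factor does not depend on the representation: $\Phi(Q\lambda)=Q\Phi(\lambda)$ for orthogonal $Q$.
\item[(b)] It is approximated from finitely many series: $\Phi(\lambda)=\lim_n\Phi_n(\lambda_1,\dots,\lambda_n)$ on $\mathcal L$, for some line-valued maps $\Phi_n$.
\item[(c)] It is unchanged when finitely many loadings are altered.
\item[(d)] It is unchanged under regular reorderings.
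\end{itemize}
Each $F_{tj}^\infty$ satisfies (a), (b) and (c). Rules that normalise the loadings of $r$ designated series violate (c).

\begin{theorem}\label{thm:no}
For $r\ge2$, no identification rule satisfies (a)--(d).
\end{theorem}
\begin{proof}
Let $\lambda\in\mathcal L$ run periodically through $S=\{b_1,2b_2,\dots,rb_r\}$, where the $b_l$ are the coordinate vectors, and let $Q$ be orthogonal. We overwrite $\lambda$ at positions $i_1<i_2<\dots$ with vectors taken cyclically from $S\cup QS$. After $k$ changes the value of $\Phi$ is still $\Phi(\lambda)$, by (c). By (b) there is $n_k\ge i_k$ at which $\Phi_{n_k}$ of the changed sequence makes an angle below $1/k$ with $\Phi(\lambda)$. Choose $i_{k+1}>\max(n_k,2^k)$.

The final sequence $\lambda^*$ differs from $\lambda$ in $\mathcal O(\log n)$ of its first $n$ terms, so $\lambda^*\in\mathcal L$. Applying (b) along $(n_k)$ gives $\Phi(\lambda^*)=\Phi(\lambda)$. The same construction, started from $Q\lambda$, gives $\lambda^{**}\in\mathcal L$ with $\Phi(\lambda^{**})=\Phi(Q\lambda)$. Both $\lambda^*$ and $\lambda^{**}$ take each value in $S\cup QS$ infinitely often and no other value, so they are regular reorderings of each other. By (d) and (a), $\Phi(\lambda)=Q\Phi(\lambda)$. But for $r\ge2$ no line is fixed by all orthogonal matrices.
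\end{proof}

\section{Conclusion}
The limit of the normalised principal components is determined by the series together with the proportions in which they are listed. The part that is independent of these proportions is described, factor by factor, by regression residuals among the common components. Its worst-case correlation is at most the relative eigenvalue gap. These are worst-case statements: the extreme orderings give very unequal shares to different kinds of series, and in the situation of Theorem \ref{thm:limits}(ii) they merely permute the factors. An interpretation of an individual factor should therefore either treat the composition of the panel as part of the model, or be checked against the cone of residuals in Theorem \ref{thm:exact}.

\end{document}
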